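# Limits of Message Passing on Stable Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lang, Sontag and Vijayaraghavan proved that the standard LP relaxation for MAP inference in Ferromagnetic Potts Models is tight on $(2,1)$-stable instances. Large instances of this LP are commonly handled by dual message passing (MPLP, TRW-S, max-sum diffusion), which can stall below the optimum. We show that the guarantee does not extend to these solvers: with three labels, $(\beta,1)$-stability is insufficient for every $\beta$. We then determine how much stability is needed. With $k$ labels, stalling is ruled out on $(\beta,\gamma)$-stable instances if $\beta\ge k-1$ and $\gamma\ge(1+1/\beta)^{k-2}$. The first condition is necessary, and the exponent in the second cannot be lowered below $k-3$. Even with all clusters of any fixed size added to the relaxation, $\beta=\Omega(\sqrt k)$ is necessary.

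## 1 INTRODUCTION

MAP inference is NP-hard, yet simple algorithms often solve it almost exactly in practice. One proposed explanation is that real instances are *stable*, meaning that their optimal solutions survive moderate changes to the input. Such an explanation is most useful when it covers the algorithms that are actually run.

A Ferromagnetic Potts Model consists of a graph $G=(V,E)$, labels $L=\{1,\dots,k\}$, node costs $c$, and edge weights $w_e>0$. The MAP problem is to minimize
$$Q(h)=\sum_{u\in V}c(u,h(u))+w(E_h)$$
over labelings $h:V\to L$, where $E_h$ is the set of edges cut by $h$. An instance is $(\beta,\gamma)$-stable if its optimum $g$ remains the unique optimum whenever each weight is multiplied by a factor in $[1/\beta,\gamma]$. Lang et al. (2018) showed that the local polytope relaxation is tight on $(2,1)$-stable instances and that $\alpha$-expansion is exact on $(1,2)$-stable instances. Neither condition depends on $k$.

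Their first theorem concerns the exact optimum of the LP. On large vision problems, the fastest LP-based methods instead perform block coordinate ascent on the dual (Kappes et al., 2015). The dual is not smooth, so these methods can reach a *stall point*, from which they make no further progress, before reaching the optimum.

**Question 1.** *Does stability make message passing exact? If so, how much stability is required?*

**Our Results.** The hypothesis of the LP theorem is not enough, however far $\beta$ is increased (see Theorems 2 and 3).

**Informal Theorem.** *For every $\beta$, there is a $(\beta,1)$-stable instance with three labels on which MPLP and TRW-S, with their usual initialization and a suitable schedule, stall below the optimum. With six labels, there is a stall point at which every node strictly prefers a wrong label.*

The construction gives a trade-off between $\beta$ and $\gamma$, and we prove a matching guarantee (see Theorem 1 and Corollary 1).

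**Informal Theorem.** *Fix $\gamma>1$. The least $\beta$ that rules out stalling below the optimum on all $(\beta,\gamma)$-stable instances with $k$ labels is $k/\ln\gamma+O(1)$ if $\gamma<e$, and exactly $k-1$ if $\gamma\ge e$.*

Thus the LP needs stability only to decreases of the weights, and $\alpha$-expansion only to increases, while message passing needs both.

A standard response to a stall is to add clusters of nodes to the relaxation. This does not restore a constant threshold (see Theorem 4).

**Informal Theorem.** *For every $\gamma$ and $r$, there are $(\Omega(\sqrt k),\gamma)$-stable instances with a suboptimal stall point that survives the addition of all clusters of at most $r$ nodes.*

## 2 RELATED WORK

Stability was introduced by Bilu and Linial (2012). Makarychev et al. (2014) showed how a rounding scheme can prove that a relaxation is tight on stable instances, and Angelidakis et al. (2017) sharpened this for multiway cut. The closest work to ours is Lang et al. (2018), which brought the method to Potts models. Later papers treat stable blocks (Lang et al., 2019), noisy stable instances (Lang et al., 2021a), and expansion moves on arbitrary instances (Lang et al., 2021b). Their LP guarantees concern optimal LP solutions.

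For general energies, suboptimal stall points are well known (Kolmogorov, 2006; Werner, 2007). Stall points are dual optimal for binary pairwise models (Kolmogorov and Wainwright, 2005) and for submodular energies (Werner, 2007; Cooper et al., 2010). Potts energies with three or more labels belong to neither class. Werner et al. (2020) and Voráček and Werner (2024) study convergence to stall points. We know of no published stability threshold for message passing on multi-label Potts models.

Our upper bound follows the rounding argument of Makarychev et al. (2014) and Lang et al. (2018). The new difficulty is that a stall point supplies only a set of labels at each node, and there may be no fractional solution complementary to it. We round the sets with a shared random order of the labels, as in Broder (1997) and Kleinberg and Tardos (2002). The trade-off comes from truncating this order at a random length.

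Cluster tightening was developed by Sontag et al. (2008), among others; see Lev-Ran et al. (2026) for a recent method. Our lower bound against it uses a closure argument of the kind familiar from hierarchy lower bounds (Benabbas et al., 2012).

## 3 BACKGROUND

### 3.1 Message Passing

The dual of the local polytope relaxation has a *message* $\lambda_{e,u}:L\to\mathbb R$ for each edge $e$ and endpoint $u$. For a node $u$ and an edge $e=(u,v)$, define
$$\theta_u(i)=c(u,i)+\sum_{e\ni u}\lambda_{e,u}(i),\qquad \theta_e(i,j)=w_e\mathbf 1[i\ne j]-\lambda_{e,u}(i)-\lambda_{e,v}(j).$$
At any labeling $h$, these terms sum to $Q(h)$. Hence
$$B(\lambda)=\sum_u\min\theta_u+\sum_e\min\theta_e$$
is a lower bound on $\min Q$. Its maximum over $\lambda$ is the LP value. We call $\theta_u$ the *belief* at $u$, and call a minimizer of $\theta_e$ a *tight pair*.

**Definition 1 (Stall point).** The messages $\lambda$ are a *stall point* if there are nonempty sets $D_u\subseteq\arg\min\theta_u$ such that, on each edge $(u,v)$, every label of $D_u$ forms a tight pair with some label of $D_v$, and vice versa. The stall point is *exact* if $B(\lambda)=\min Q$.

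This is the standard condition known as virtual arc consistency or node-edge agreement. Its counterpart for TRW-S is weak tree agreement. On any forest, the tight pairs can be chained into a labeling that minimizes all the terms of that forest. So no change to the messages on a forest can increase $B$.

### 3.2 Stability

**Definition 2 ($(\beta,\gamma)$-stable).** Let $\beta,\gamma\ge1$. An instance is $(\beta,\gamma)$-stable with solution $g$ if $g$ is the unique optimum for all weights $w'$ with $w_e/\beta\le w'_e\le\gamma w_e$.

The worst perturbation raises the edges of $E_g$ and lowers all others (Lang et al., 2018). Stability is therefore equivalent to
$$\Delta(h):=\sum_u\big[c(u,h(u))-c(u,g(u))\big]+\frac1\beta w(E_h\setminus E_g)-\gamma\, w(E_g\setminus E_h)>0\tag{1}$$
for every $h\ne g$.

Throughout, $\rho=1+1/\beta$. We allow negative node costs, since adding a constant at a node changes nothing. We also allow parallel edges, which Theorem 3 removes.

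## 4 STALL POINTS AND $(\beta,\gamma)$-STABLE INSTANCES

This section proves the guarantee that our counterexamples will match. We round the sets $D_u$ of a stall point to a random labeling $h$ with $\mathbb E[\Delta(h)]\le0$. Stability then forces $h=g$.

Fix a stall point, and write each edge as $e=(u,v)$ with $|D_u|\ge|D_v|$. The first lemma summarizes the two messages on an edge by one function.

**Lemma 1.** *For each edge $e=(u,v)$ there is a function $y_e:L\to[0,1]$ with the following properties.*

1. *$y_e=1$ on $D_u\setminus D_v$, and $y_e=0$ on $D_v\setminus D_u$.*
2. *If $D_u\not\subseteq D_v$, then $y_e(j)=0$ for some $j\in D_v$.*
3. *For all $i\in D_u$, $j\in D_v$ and $\ell\in L$,*
$$\lambda_{e,u}(\ell)-\lambda_{e,u}(i)\le w_e\big(y_e(\ell)-y_e(i)\big),\qquad \lambda_{e,v}(\ell)-\lambda_{e,v}(j)\le w_e\big(y_e(j)-y_e(\ell)\big).$$

The rounding algorithm uses $g$ and serves only in the analysis.

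> **Algorithm 1: Truncated Rounding**
>
> 1. Choose a uniformly random order $\pi_1,\dots,\pi_k$ of the labels.
> 2. Independently choose $R\in\{1,\dots,k\}$ with $\Pr[R>r]=\binom{k-1}{r}\beta^{-r}$ for $0\le r<k$.
> 3. Let $h(u)$ be the first of $\pi_1,\dots,\pi_R$ that lies in $D_u$. If there is none, let $h(u)=g(u)$.

Consecutive tail probabilities in step 2 have ratio $(k-1-r)/((r+1)\beta)$. So $R$ exists precisely when $\beta\ge k-1$.

For $e=(u,v)$, define
$$Y_e=y_e(g(u))-y_e(h(u))+y_e(h(v))-y_e(g(v)).$$

**Lemma 2 (Rounding Guarantees).** *Let $\beta\ge k-1$, and let $h$ be the output of Algorithm 1. Then*
$$\mathbb E[Y_e]\le-\tfrac1\beta\Pr[e\in E_h]\quad\text{for }e\notin E_g,\qquad\quad \mathbb E[Y_e]\le\rho^{k-2}\Pr[e\notin E_h]\quad\text{for }e\in E_g.$$

Both lemmas are proved in the appendix.

**Theorem 1.** *Let $k\ge 2$, $\beta\ge k-1$ and $\gamma\ge(1+1/\beta)^{k-2}$. On a $(\beta,\gamma)$-stable instance with solution $g$, every stall point is exact and has $D_u=\{g(u)\}$ for all $u$.*

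*Proof.* Let $h$ be the output of Algorithm 1. Since $h(u)\in D_u\cup\{g(u)\}$, we have $\theta_u(h(u))\le\theta_u(g(u))$. That is,
$$c(u,h(u))-c(u,g(u))\le\sum_{e\ni u}\big[\lambda_{e,u}(g(u))-\lambda_{e,u}(h(u))\big].$$
Sum over $u$ and apply part 3 of Lemma 1 wherever $h(u)\neq g(u)$. This bounds the node cost term of (1) by $\sum_ew_eY_e$, so
$$\mathbb E[\Delta(h)]\le\sum_{e\notin E_g}w_e\Big(\mathbb E[Y_e]+\tfrac1\beta\Pr[e\in E_h]\Big)+\sum_{e\in E_g}w_e\Big(\mathbb E[Y_e]-\gamma\Pr[e\notin E_h]\Big).$$
By Lemma 2, the right side is at most $0$. Stability now implies that $h=g$ with probability one.

Each $i\in D_u$ is assigned to $u$ when $\pi_1=i$, so $D_u=\{g(u)\}$. By Definition 1, $g$ then minimizes every $\theta_u$ and every $\theta_e$. Hence $B(\lambda)=Q(g)$. ∎

For example, max-sum diffusion converges to messages with $\theta_u(i)=\min_j\theta_e(i,j)$ for all $i$ and all $e\ni u$ (Voráček and Werner, 2024, Theorem 3.3). Such messages are a stall point with $D_u=\arg\min\theta_u$. Under the hypotheses of Theorem 1, minimizing each belief therefore returns $g$ after finitely many iterations.

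## 5 COUNTEREXAMPLES

We now show that both conditions of Theorem 1 are needed.

**Theorem 2.** *In each of the following cases, some $(\beta,\gamma)$-stable instance with $k$ labels has a stall point that is not exact:*

- *(a) $k\ge4$ and $\gamma<(1+1/\beta)^{k-3}$;*
- *(b) $k=3$ and $\gamma<1+1/(2\beta)$;*
- *(c) $k\ge6$ and $\gamma<(1+1/\beta)^{k-5}$;*
- *(d) $\beta<k-1$, with $\gamma$ arbitrary.*

*In case (c), moreover, $g(u)\notin\arg\min\theta_u$ at every node $u$.*

When $\beta\ge2$ the LP is tight on these instances, so the failure is due to the solver alone.

*Proof.* In every case we choose the messages first and derive the node costs from them.

**Marked instances.** Give each node $u$ a nonempty *list* of labels. Give each edge a direction $u\to v$ and a *mark* $J_e\subseteq L$. Set
$$\lambda_{e,u}(i)=-w_e\mathbf 1[i\in J_e],\qquad\lambda_{e,v}(i)=w_e\mathbf 1[i\in J_e].$$
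Choose $c(u,\cdot)$ so that $\theta_u$ is $0$ on the list of $u$ and equals a large constant $M$ elsewhere. We have
$$\theta_e(i,j)=w_e\big(\mathbf 1[i\ne j]+\mathbf 1[i\in J_e]-\mathbf 1[j\in J_e]\big)\ge0.$$
Thus $B(\lambda)=0$, and
$$(i,j)\text{ is tight}\iff i=j\ \text{ or }\ (i\notin J_e\text{ and }j\in J_e).\tag{2}$$

For large $M$, it suffices to check (1) on labelings that respect the lists. These satisfy
$$\sum_uc(u,h(u))=\sum_{e=(u\to v)}w_e\big(\mathbf 1[h(u)\in J_e]-\mathbf 1[h(v)\in J_e]\big).\tag{3}$$
So $\Delta(h)$ is a sum of contributions from individual edges.

Stability consists of finitely many strict inequalities. It therefore survives changing costs or weights by a sufficiently small $\eta>0$. We use such a change at the end of each construction to make $Q(g)>0$.

**Towers.** For cases (a)–(c), choose a set of *home* labels, a palette $K_a$ for each home $a$, and levels $p<q$ as follows.

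| Case | Homes | $K_a$ | $p$ | $q$ |
|---|---|---|---|---|
| (a) | $L$ | $L\setminus\{a\}$ | $1$ | $k-2$ |
| (b) | $L$ | $L\setminus\{a\}$ | $1$ | $2$ |
| (c) | $\{1,2\}$ | $K=\{3,\dots,k\}$ | $2$ | $k-3$ |

For each home $a$ and each $T\subseteq K_a$ with $p\le|T|\le q$, create a node $(a,T)$ with list $T\cup\{a\}$. Let $g(a,T)=a$.

For $p<m\le q$, the *level-$m$ edges* are
$$(a,T)\to(a,T\setminus\{x\})\quad\text{with mark }\{j\},$$
one for each $a$, each $T$ of size $m$, and each ordered pair of distinct $x,j\in T$. They share the total weight $\rho^{m-p-1}$ equally. None is cut by $g$.

Fix a labeling $h\neq g$ that respects the lists. For $p\le m\le q$, let
$$f_m=\Pr[h(a,T)=i],$$
where $(a,T)$ is a uniformly random node with $|T|=m$ and $i$ is uniform in $T$. Some $f_m$ is positive because $h\neq g$.

For a uniformly random level-$m$ edge $u\to v$,
$$\Pr[h(u)=j]=\Pr[h(u)=x]=f_m,\qquad\Pr[h(v)=j]=f_{m-1}.$$
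The label $x$ is not in the list of $v$, so the edge is cut with probability at least $f_m$. By (3), the total contribution of the level edges to $\Delta(h)$ is at least
$$\sum_{m=p+1}^q\rho^{m-p-1}\Big(f_m-f_{m-1}+\frac{f_m}\beta\Big)=\rho^{q-p}f_q-f_p.\tag{4}$$

If $f_q=0$, the contribution is strictly larger than (4). Indeed, some $m$ then has $f_m=0<f_{m-1}$. At that level the cut probability is at least $f_{m-1}-f_m$, which exceeds the bound $f_m=0$ used above.

**Cross edges.** We join the top of each tower to the bottoms of the others. These edges share the total weight $1$ equally, and all are cut by $g$.

*Case (a).* For all distinct $a,b,i\in L$, add an edge from $u=(a,L\setminus\{a,b\})$ to $v=(b,\{i\})$ with mark $\{b\}$. Relative to $g$, the term of this edge in (3) is $w_e\mathbf 1[h(v)=i]$. The edge can be uncut only if $h(u)=i$. So the cross edges contribute at least $f_p-\gamma f_q$, and
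$$\Delta(h)\ge(\rho^{k-3}-\gamma)f_q.$$

*Case (b).* For all distinct $a,b,i\in L$, add an edge from $u=(a,\{b,i\})$ to $v=(b,\{i\})$ with mark $\{b\}$. Relative to $g$, its term in (3) is $w_e(\mathbf 1[h(u)=b]+\mathbf 1[h(v)=i])$. It can be uncut only if $h(u)\in\{b,i\}$. So the cross edges contribute at least $f_q+f_p-2\gamma f_q$, and
$$\Delta(h)\ge(\rho+1-2\gamma)f_q.$$

*Case (c).* For both orders $(a,b)$ of the homes and all distinct $i,j\in K$, add an edge from $u=(a,K\setminus\{j\})$ to $v=(b,\{i,j\})$ with mark $\{b,j\}$. Relative to $g$, its term in (3) is $w_e\mathbf 1[h(v)=i]$. The two lists share only $i$. So the cross edges contribute at least $f_p-\gamma f_q$, and
$$\Delta(h)\ge(\rho^{k-5}-\gamma)f_q.$$

In each case the coefficient of $f_q$ is positive, and the inequality is strict when $f_q=0$. All three instances are therefore $(\beta,\gamma)$-stable.

**The stall points.** In cases (a) and (b), let $D_{(a,T)}=T\cup\{a\}$. Add one edge of small weight $\eta$, with an empty mark, between $(1,\{2\})$ and $(2,\{1\})$. Both endpoints have $D=\{1,2\}$, so this edge satisfies Definition 1. It is cut by $g$, so $Q(g)\ge\eta$.

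In case (c), add $\eta$ to $c(u,g(u))$ at every node. Then $\arg\min\theta_{(a,T)}=T$, and we let $D_{(a,T)}=T$. Again $Q(g)\ge\eta$.

In all three cases, every level edge and cross edge $u\to v$ satisfies
$$D_v\cap J_e\ne\emptyset,\qquad D_u\not\subseteq J_e,\qquad D_v\setminus J_e\subseteq D_u,\qquad D_u\cap J_e\subseteq D_v.$$
By (2), the labels of $D_u\setminus J_e$ pair with those of $D_v\cap J_e$, and every other label pairs with itself. Hence $\lambda$ is a stall point with $B(\lambda)=0<Q(g)$.

**The star.** For case (d), take a center $z$ and a leaf $v_x$ for each $x\in L$. For each $j\ne x$, add an edge $z\to v_x$ of weight $1$ with mark $\{j\}$. The nodes $z$ and $v_1$ have list $L$, and every other $v_x$ has list $L\setminus\{x\}$. The resulting costs are $c(z,\cdot)=k-1$, $c(v_x,j)=-1$ for $j\ne x$, and $c(v_1,1)=0$.

Let $g\equiv1$, and let $h\ne g$ respect the lists. If $h(v_1)=1$, then $h$ has the same node cost as $g$ and cuts some edge. Otherwise $h$ saves $1$ in node cost and cuts all $k-1$ edges to $v_{h(z)}$. Since $\beta<k-1$, we get $\Delta(h)>0$ either way.

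Now add $\eta$ to $c(v_1,1)$. By (2), the sets $D_z=L$ and $D_{v_x}=L\setminus\{x\}$ make $\lambda$ a stall point, with $B(\lambda)=0<\eta=Q(g)$. ∎

Let $\beta_k(\gamma)$ be the infimum of all $\beta$ such that every stall point of every $(\beta,\gamma)$-stable instance with $k$ labels is exact.

**Corollary 1.** *For $k\ge3$, $\beta_k(1)=\infty$. For $k\ge3$ and $\gamma>1$,*
$$\max\Big\{k-1,\ \frac{k-3}{\ln\gamma}-\frac12\Big\}\le\beta_k(\gamma)\le\max\Big\{k-1,\ \frac{k-2}{\ln\gamma}\Big\}.$$

*Proof.* Combine Theorems 1 and 2, using $1/x-1/2\le1/(e^x-1)\le1/x$ for $x>0$. ∎

**Reaching a stall point.** A bad stall point matters only if an algorithm can arrive at it. We show this for two algorithms.

The MPLP update on an edge $e=(u,v)$ (Globerson and Jaakkola, 2007) forms $F(i,j)=\theta_u(i)+\theta_e(i,j)+\theta_v(j)$. It then resets the messages on $e$ so that $\theta_u(i)=\frac12\min_jF(i,j)$ and $\theta_v(j)=\frac12\min_iF(i,j)$.

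TRW-S (Kolmogorov, 2006) splits the energy among edge-disjoint chains. It repeatedly picks a node and averages the min-marginals of the chains through that node.

**Theorem 3.** *Let $\lambda^*$ be a stall point of a $(\beta,\gamma)$-stable instance without isolated nodes, and let $\theta^*_u$ be its beliefs. Subdivide every edge twice. There are costs and weights on the resulting simple graph that give a $(\beta,\gamma)$-stable instance with the same optimal value and the same optimal labels on the original nodes. On this instance, the following algorithms never obtain a bound above $B(\lambda^*)$:*

1. *MPLP started from zero messages, if it first updates each middle edge once and then follows any schedule;*
2. *TRW-S with the subdivided edges as chains, started from an equal split of the node costs.*

*At each original node $u$, every minimizer of their beliefs (for TRW-S, the min-marginals) always lies in $\arg\min\theta_u^*$.*

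The proof is in the appendix. In case (c) of Theorem 2, minimizing the beliefs thus mislabels every original node at every iteration.

## 6 CLUSTERS AND $(\beta,\gamma)$-STABLE INSTANCES

Tightening methods add a term $\theta_C$, initially zero, for a cluster $C\subseteq V$, and exchange messages between nested clusters. Call a labeling of $C$ *tight* if it minimizes every $\theta_u$ and $\theta_e$ inside $C$.

**Definition 3 ($r$-consistent).** A stall point is *$r$-consistent* if every $C\subseteq V$ with $|C|\le r$ has a nonempty set $R_C$ of tight labelings, such that the restriction of $R_C$ to any $C'\subseteq C$ equals $R_{C'}$.

This is the stall condition for the dual with all clusters of size at most $r$ added. In particular, no exchange between a cluster and its subclusters, or between a cluster and its superclusters, can increase the bound.

**Theorem 4.** *Let $d=\lfloor\sqrt k\rfloor$ and $1\le\beta<d/4$. For every $\gamma$ and $r$, some $(\beta,\gamma)$-stable instance with $k$ labels and unit weights has an $r$-consistent stall point with $g(u)\notin\arg\min\theta_u$ at every node.*

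*Proof.* We build a marked instance on a bipartite graph. Let $K=L\setminus\{1\}$.

- For each $J\subseteq K$ of size $d-1$, create a *top* node with $D=K\setminus J$.
- For each injective coloring of the edges of the complete graph on $\{1,\dots,d\}$ by labels of $K$, create a *bottom* node $v$. Let $D_v$ be the set of $\binom d2$ colors used.
- For each bottom $v$ and each $s\in\{1,\dots,d\}$, let $J$ be the set of colors incident to $s$. Add an edge from the top $J$ to $v$, with weight $1$ and mark $J$.

At a bottom $v$, each label of $D_v$ lies in exactly two of the $d$ marks, and any two marks intersect.

Every finite graph has a finite covering graph of arbitrarily large girth. Pass to one of girth greater than $4r$, copying the sets and marks. Give each node $u$ the list $D_u\cup\{1\}$, and let $g\equiv1$.

**Stability.** Let $h\ne g$ respect the lists, and choose an edge $u\to v$ uniformly at random. Conditioned on $u$, symmetry shows that each label of $D_u$ lies in $D_v$ with probability
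$$\frac{\binom d2-(d-1)}{k-d}\le\frac12.$$
The edge is cut whenever $h(u)\in K\setminus D_v$. Therefore
$$\Pr[h(u)\in D_v]\le\Pr[h(u)\in K\setminus D_v]\le\Pr[\text{cut}].$$
If $h(v)\ne1$, then either the edge is cut or $h(u)\in D_v$. So both $\Pr[h(v)\ne1]$ and $\Pr[h(u)\ne1]$ are at most $2\Pr[\text{cut}]$. In particular, $\Pr[\text{cut}]>0$.

A top never takes a label in the mark of its edges. By (3),
$$\frac{\Delta(h)}{|E|}=\frac{\Pr[\text{cut}]}\beta-\frac2d\Pr[h(v)\ne1]\ge\Big(\frac1\beta-\frac4d\Big)\Pr[\text{cut}]>0.$$
Now add a small $\eta$ to every $c(u,1)$. Stability is preserved, and $\arg\min\theta_u=D_u$.

**Consistency.** By (2), labels from the sets $D_u$ have two extension properties.

- (P1) Any label at one end of an edge extends to a tight pair.
- (P2) Any labels at two neighbors of a bottom $v$ extend tightly to $v$: use a label common to the two marks.

Call $X\subseteq V$ *closed* if it contains every path of at most four edges whose ends are in $X$. Let $\overline C$ be the smallest closed set containing $C$.

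Suppose $|C|\le r$. We can build $\overline C$ by repeatedly adding such a path whose interior lies outside the current set. Each step adds at most three nodes. Each of the first $r$ steps must merge two components, since otherwise there would be a cycle on at most $4r$ nodes. So there are at most $r-1$ steps, and $\overline C$ induces a forest.

We claim that if $X$ is closed and $Z\supseteq X$ induces a forest, then every tight labeling of $X$ extends to a tight labeling of $Z$.

Let $X'$ consist of $X$ and the tops of $Z$ adjacent to $X$. Each new top has only one neighbor in $X$, because $X$ is closed, so (P1) labels it. A top in $Z\setminus X'$ has no neighbor in $X'$. A bottom in $Z\setminus X'$ has at most one, since two would place it on a path of at most four edges with both ends in $X$.

Root each tree of $Z\setminus X'$ and label it from the root outward. When reached, a top has at most one labeled neighbor and a bottom has at most two. So (P1) and (P2) prove the claim.

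Let $R_C$ be the set of restrictions to $C$ of tight labelings of $\overline C$. The claim with $X=\emptyset$ shows that $R_C$ is nonempty. For $C'\subseteq C$, the claim with $X=\overline{C'}$ and $Z=\overline C$ shows that $R_C$ restricts onto $R_{C'}$. ∎

## 7 CONCLUSION

The LP guarantee of Lang et al. (2018) does not carry over to dual coordinate ascent. Excluding bad stall points requires $\beta\ge k-1$ together with $\gamma$ of about $(1+1/\beta)^k$. In particular, the smallest sufficient product $\beta\gamma$ is $(e+o(1))k$, whereas $2$ suffices for the LP and for $\alpha$-expansion.

These are worst-case results, and Theorem 3 chooses the schedule. They do not apply to subgradient or smoothing methods that converge to the LP optimum. Two gaps remain: the range $\rho^{k-3}\le\gamma<\rho^{k-2}$, and the threshold for $r$-consistent stall points, which for fixed $\gamma>1$ lies between $\Omega(\sqrt k)$ and $O(k)$.

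## A Supplementary Material

### A.1 Proof of Lemma 1

Let $\mu=\min\theta_e$ and $\psi(i)=\min_j\big(w_e\mathbf 1[i\ne j]-\lambda_{e,v}(j)\big)$. For all labels $i$ and $j$,
$$\lambda_{e,u}(i)+\mu\le\psi(i),\qquad\lambda_{e,v}(j)\le-\psi(j),\qquad\psi(i)-\psi(j)\le w_e\mathbf 1[i\ne j].$$
These three inequalities add up to $\mu\le\theta_e(i,j)$. All three are therefore equalities when $(i,j)$ is tight.

Put $y_e=(\psi-\min\psi)/w_e$, which takes values in $[0,1]$ by the third inequality. Every label of $D_u$ or $D_v$ occurs in a tight pair. So the first inequality is an equality on $D_u$ and the second is an equality on $D_v$, which gives part 3.

A tight pair with $i\ne j$ has $y_e(i)=1$ and $y_e(j)=0$. Each label of $D_u\setminus D_v$ forms such a pair with a label of $D_v$, and each label of $D_v\setminus D_u$ forms one with a label of $D_u$. This gives parts 1 and 2. ∎

### A.2 Proof of Lemma 2

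Say that $i$ *wins* a set $D\ni i$ if it is the first of $\pi_1,\dots,\pi_R$ to lie in $D$. If $|D|=m$, summing over the position $r+1$ of $i$ shows that this has probability
$$\phi_m=\sum_{r=0}^{k-m}\frac1k\cdot\frac{\binom{k-m}r}{\binom{k-1}r}\cdot\binom{k-1}r\beta^{-r}=\frac{\rho^{k-m}}k.$$
Thus $\phi_m$ is decreasing in $m$. Also $m\phi_m$ is nondecreasing, because it is the probability that a set of size $m$ has a winner.

Fix $e=(u,v)$ and write
$$m=|D_u|\ge n=|D_v|,\qquad I=D_u\cap D_v,\qquad t=|I|,\qquad s=|D_u\cup D_v|.$$
Write $y=y_e$ and $\bar y=1-y$, and extend both to sets by summation.

**Edges outside $E_g$.** Let $g(u)=g(v)=a$. The edge is cut only if $D_u\cup D_v$ has a winner outside $I$. Hence $\Pr[e\in E_h]\le(s-t)\phi_s$. By part 1 of Lemma 1,
$$\begin{aligned}-\mathbb E[Y_e]&=\mathbb E[\bar y(h(v))]-\mathbb E[\bar y(h(u))]\\&=\phi_n\bar y(D_v)-\phi_m\bar y(D_u)+(m\phi_m-n\phi_n)\bar y(a)\\&\ge(n-t)\phi_n+(\phi_n-\phi_m)\bar y(I).\end{aligned}$$
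It remains to show that the last expression is at least $(s-t)\phi_s/\beta$.

- If $D_u=D_v$, then $s=t$ and both sides are zero.
- If $D_v\subsetneq D_u$, then $s=m$ and $t=n$. Part 2 of Lemma 1 gives $\bar y(I)\ge1$. The expression is thus at least $\phi_n-\phi_m=(\rho^{m-n}-1)\phi_m\ge(m-n)\phi_m/\beta$.
- If $D_v\not\subseteq D_u$, then $n>t$ and $s>m\ge n$. The expression is at least $\phi_n\ge\rho\phi_s=(\beta+1)\phi_s/\beta$, and $\beta+1\ge k\ge s-t$.

**Edges in $E_g$.** The edge is uncut whenever a label of $I$ wins $D_u\cup D_v$. Hence $\Pr[e\notin E_h]\ge t\phi_s$. Using $y(g(u))\le1$, $y(g(v))\ge0$ and part 1 of Lemma 1,
$$\begin{aligned}\mathbb E[Y_e]&=\phi_m\sum_{i\in D_u}\big(y(g(u))-y(i)\big)+\phi_n\sum_{j\in D_v}\big(y(j)-y(g(v))\big)\\&\le\phi_m\bar y(I)+\phi_ny(I)\ \le\ t\phi_n=\rho^{s-n}\,t\phi_s.\end{aligned}$$
This suffices if $t=0$ or $s-n\le k-2$.

Otherwise $n=t=1$ and $s=k$, so $D_v=\{j\}$ and $D_u=L$. Part 2 of Lemma 1 then gives $y(j)=0$, and $\mathbb E[Y_e]\le\phi_m=t\phi_s$. ∎

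### A.3 Proof of Theorem 3

Replace each edge $e=(u,v)$ by a path $u,u_e,v_e,v$. The middle edge has weight $w_e$, and the two outer edges have a large weight $H$. Give $u$ the cost function $\theta_u^*$, and give $u_e$ the cost function $-\lambda^*_{e,u}$.

Labelings that cut no outer edge correspond to labelings of the original instance, with the same values of $Q$ and $\Delta$. All other labelings have $\Delta>0$ when $H$ is large. So the new instance is stable and has the same optimum.

Let $D_u$ be the sets of $\lambda^*$, and put $D_{u_e}=D_u$. Note that a middle edge and its two endpoints together have cost function $\theta^*_e$.

**MPLP.** After an update on an edge, each endpoint's belief is minimized exactly on the corresponding projection of $\arg\min F$. The new edge term is nonnegative and vanishes on $\arg\min F$. The three minima therefore sum to $\min F$.

The middle edges are disjoint, and the first update on each has $F=\theta_e^*$. The outer edges still have zero messages, so their tight pairs are the pairs $(i,i)$. After these first updates we thus have a stall point with the sets $D$ and bound $B(\lambda^*)$. The beliefs at original nodes are still $\theta_u^*$. Since MPLP never decreases the bound, no earlier bound was larger.

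Now consider any update at a stall point. Some pair minimizes all three terms of $F$, so $\arg\min F$ consists exactly of such pairs. Consequently the bound is unchanged, and neither belief gains a minimizer. Every tight pair drawn from the sets $D$ lies in $\arg\min F$, so it still minimizes all three terms. The result is again a stall point with the same sets, and induction completes this case.

**TRW-S.** Call a labeling of the chain of $e$ *good* if it has the form $(i,i,j,j)$, where $(i,j)\in D_u\times D_v$ minimizes $\theta_e^*$.

Initially, the chain's energy is the sum of $\theta_u^*/\deg u$, $\theta_v^*/\deg v$, $\theta_e^*$ and the two outer edge terms. Good labelings minimize all five. So the initial bound is $B(\lambda^*)$, and every minimizer of the chain has its end labels in $\arg\min\theta_u^*$ and $\arg\min\theta_v^*$.

Averaging at $u$ replaces the energy $Q_P$ of each chain $P\ni u$ by $(Q_P-m_P)+\bar m$. Here $m_P$ is the min-marginal of $P$ at $u$, and $\bar m$ is the mean of these min-marginals.

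Suppose the good labelings minimize every chain. Then every $m_P$ is minimized on $D_u$. Hence $\arg\min\bar m=\bigcap_P\arg\min m_P$, and the bound is unchanged. The new minimizers of $P$ are exactly its old minimizers whose label at $u$ lies in this intersection. They include all good labelings, so induction applies. ∎
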